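# LOWER BOUNDS FOR CENTRAL PARTITIONS OBTAINED FROM THE CO-ASSOCIATION MATRIX

Claude

*Autonomous unpublished manuscript*

**Abstract:**

- A consensus of $K$ partitions is often found by building a hierarchy from their co-association matrix and then cutting it. We study how close this can come to the central partition for the partition-distance. The strong pattern heuristic used by Pinto da Costa and Rao has worst-case ratio exactly $K$. When $K$ and the number of elements are unrestricted, no method of this type has ratio below $(5+\sqrt5)/4$, even if it is randomised and the cut is chosen optimally. Moreover, where the central partition agrees with the inputs on a fraction $\alpha$ of the elements, every such method can be held to $(1+o(1))\alpha^3$, along a sequence $\alpha\to0$. An input chosen at random always obtains at least $\alpha^2$ in expectation. The exponent 3 is exact if the mean agreement between the inputs is at most $\Lambda\alpha^2$, for any fixed $\Lambda>1$. Without this condition the best exponent lies between 3 and $7/2$, and the best ratio is at most $3+\sqrt2$. The rules giving these guarantees are randomised and are not claimed to be efficient.

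**Key-Words:**

- *clustering; central partition; partition-distance; co-association matrix; strong pattern; lower bounds.*

**AMS Subject Classification:**

- 62H30, 05A18, 68W25.

## 1. INTRODUCTION

Repeated runs of a clustering algorithm, or draws from a posterior distribution, give a list of partitions of the same set. We call such a list a *profile*. A *central partition* is one whose total distance to the members of the profile is smallest. The distance considered here is the partition-distance, also called the transfer or misclassification distance.

Many consensus methods begin by recording how often each pair of elements is clustered together. They build a hierarchy from this *co-association matrix* and read a partition from the hierarchy. For the distance that counts discordant pairs, the matrix determines the criterion. For the partition-distance it does not.

Pinto da Costa and Rao [15] adapted a heuristic of Celeux *et al.* [2] from the pair-counting distance to the partition-distance. Their candidates come from the matrix, and the partition-distance is used to choose between them. In their experiments this gave a better consensus than the original heuristic. One may ask how much more could be gained by a better way of producing the candidates.

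We show that there is a limit which does not depend on computing time. For every $m\ge2$ we construct $m$ profiles that have exactly the same matrix but essentially unrelated central partitions, so that no hierarchy serves all of them. For $m=3$, up to an arbitrarily small error, the central partition agrees with the inputs on $1/2$ of the elements and a random input on $1/4$. Any method of the above type obtains at most $1/6$ on one of the three profiles. As $m$ grows, these quantities behave as $\alpha$, $\alpha^2$ and $\alpha^3$. The whole matrix can therefore be much less useful than a single input partition.

We also prove guarantees in the other direction, which hold for all numbers and sizes of clusters. They show that the exponent 3 is exact for a class of profiles containing our examples, and that no example can raise it above $7/2$.

Section 2 reviews earlier work and Section 3 gives the definitions. The heuristic is analysed in Section 4, the main construction is in Section 5, and the guarantees are in Section 6.

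## 2. RELATED WORK

The central partition goes back to Régnier [16]. The computation of the partition-distance by a maximum weight matching is treated by Day [3] and Gusfield [8]. For the pair-counting distance, Ailon, Charikar and Newman [1] give constant-factor approximations to the central partition. Meilă [11] compares the partition-distance with quadratic distances for partitions that are close to each other.

The co-association matrix is used by Strehl and Ghosh [17] and by Monti *et al.* [13], and Fred and Jain [6] apply linkage methods to it. In Bayesian clustering it is called the posterior similarity matrix. Wade and Ghahramani [18] use it for a loss that it does not determine, the variation of information, by minimising a bound on the expected loss.

Pinto da Costa and Rao [15] give no worst-case analysis. We know of no earlier lower bound for the partition-distance that applies to all methods based on the matrix. The closest analogue we know is in social choice, where Goel, Krishnaswamy and Munagala [7] bound the distortion of rules that see only pairwise vote counts.

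Section 6 borrows several ideas. Averaging cluster indicators after aligning them is the basis of the mean partition of Dimitriadou, Weingessel and Hornik [4]; see also Jain [9]. Lemma 6.2 is a second moment argument of the kind used for Johnson's bound in coding theory [10], combined with the factorisation of Douglas [5]. We also use the minimax theorem for finite games [14].

## 3. AGREEMENT AND RULES BASED ON THE MATRIX

Let $E$ have $n$ elements. For partitions $\pi,\sigma$ of $E$, the partition-distance $D(\pi,\sigma)$ is $n$ minus the size of a largest set on which they induce the same partition. Equivalently, $n-D(\pi,\sigma)$ is the maximum of $\sum|B\cap Q|$ over all matchings of clusters $B\in\pi$ with clusters $Q\in\sigma$ [8]. The *agreement* of the two partitions is $a(\pi,\sigma)=1-D(\pi,\sigma)/n$.

For a profile $P=(\pi^1,\dots,\pi^K)$ put

$$C_P(\pi)=\sum_{k=1}^K D(\pi,\pi^k),\qquad a(\pi,P)=1-\frac{C_P(\pi)}{nK},$$

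$$\alpha(P)=\max_\pi a(\pi,P),\qquad \tau(P)=\frac1K\sum_{k=1}^K a(\pi^k,P).$$

Thus $\alpha(P)$ is the agreement of a central partition, and $\tau(P)$ is the expected agreement of an input chosen uniformly at random. The following bound is elementary.

**Proposition 3.1.** *Every profile satisfies $\tau(P)\ge\alpha(P)^2$.*

**Proof:** Fix a central partition and let $S_k$ be a largest set on which it coincides with $\pi^k$. Let $p(z)$ be the fraction of the sets $S_k$ that contain $z$. The mean of $p$ is $\alpha(P)$. Since $\pi^k$ and $\pi^l$ coincide on $S_k\cap S_l$,

$$\tau(P)\ge\frac1{nK^2}\sum_{k,l}|S_k\cap S_l|=\frac1n\sum_z p(z)^2\ge\alpha(P)^2.\qquad\square$$

The co-association matrix $A$ of $P$ has as entry $A(z,z')$ the fraction of the $\pi^k$ in which $z$ and $z'$ are together. Writing $\mathbf 1_Q$ for the indicator vector of $Q$,

$$A=\frac1K\sum_k\sum_{Q\in\pi^k}\mathbf 1_Q\mathbf 1_Q^T. \tag{3.1}$$

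It is positive semidefinite and has unit diagonal.

A *hierarchy* is a family of clusters in which any two are disjoint or nested. We consider two types of rule, with no limit on computation.

(**i**) A *matrix rule* sees only $E$, $K$ and $A$, and returns a partition, possibly at random.

(**ii**) A *hierarchical rule* first chooses a hierarchy from $E$, $K$ and $A$, possibly at random. It then sees the whole profile and returns a partition whose clusters belong to that hierarchy.

Every matrix rule is a hierarchical rule. Our main lower bound holds for the larger class, and our guarantees are attained in the smaller one. The *ratio* of a rule is the least $r$ such that its output satisfies $\mathbb E\,C_P(\pi)\le r\min C_P$ for every profile.

**Example 3.1.** On $E=\{1,2,3,4\}$ take

$$P=(12|34,\ 13|24,\ 14|23),\qquad P'=(1234,\ 1|2|3|4,\ 1|2|3|4).$$

In both profiles every pair is together exactly once. The criteria depend only on the cluster sizes of $\pi$:

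| sizes | 1,1,1,1 | 2,1,1 | 2,2 | 3,1 | 4 |
|---|---|---|---|---|---|
| $C_P$ | 6 | 5 | 4 | 3 | 6 |
| $C_{P'}$ | 3 | 4 | 6 | 5 | 6 |

Both minima are 3, but $C_P+C_{P'}\ge8$. Hence every matrix rule has ratio at least $4/3$, already for $K=3$.

## 4. THE STRONG PATTERN HEURISTIC

For $0\le j\le K$, join two elements if they are together in at least $j$ inputs, and let $\Gamma^j$ be the partition into connected components. The clusters of $\Gamma^K$ are the *strong patterns*. The heuristic of [15] returns the $\Gamma^j$ with the smallest value of $C_P$. The $\Gamma^j$ are nested, so this is a hierarchical rule.

**Proposition 4.1.** *On profiles of $K\ge2$ partitions, the ratio of the heuristic is exactly $K$.*

**Proof:** Take the sets $S_k$ from Proposition 3.1. On their intersection all the inputs coincide with each other, and hence with $\Gamma^K$. This intersection omits at most $\min C_P$ elements. Therefore $C_P(\Gamma^K)\le K\min C_P$.

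For the lower bound, give each element a vector of $K$ labels, and let $\pi^k$ group the elements by their $k$-th label. Take $b\ge3K$ and the following elements:

- for each $1\le c\le b$, $b$ elements labelled $(c,\dots,c)$;
- for each $1\le c\le b$ and each $k$, $b$ elements with label $0$ in position $k$ and $c$ elsewhere;
- for each $1\le c<b$ and $1\le r<K$, one element with label $c+1$ in the first $r$ positions and $c$ elsewhere.

Then $n=(K+1)b^2+(K-1)(b-1)$. Any two elements are linked by a chain in which at most one label changes at each step. So $\Gamma^0,\dots,\Gamma^{K-1}$ all consist of a single cluster.

Each input has $b+1$ clusters, the largest of size $b^2$. Each strong pattern has at most $b$ elements. It follows that $D(\Gamma^j,\pi^k)\ge n-b(b+1)$ for all $j$ and $k$.

On the other hand, group the elements of the first two kinds by $c$, and place the others anywhere. This partition coincides with each input on at least $Kb^2$ elements. The ratio is therefore at least $(n-b^2-b)/(n-Kb^2)$, which tends to $K$ as $b\to\infty$. $\square$

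This example uses the chaining effect of the transitive closure, which another hierarchy could avoid. The next construction applies to every hierarchy.

## 5. UNRELATED PROFILES WITH THE SAME MATRIX

For $m\ge2$ let $x_m\in(0,1)$ be the solution of

$$(m-1)x^2=1-x.$$

Thus $x_2=(\sqrt5-1)/2$, $x_3=1/2$ and $x_m\sim m^{-1/2}$.

**Theorem 5.1.** *For every $m\ge2$ and $\varepsilon>0$ there are profiles $P_1,\dots,P_m$, with the same $E$, the same $K$ and the same co-association matrix, such that:*

(**i**) *$|\alpha(P_j)-x_m|\le\varepsilon$ and $|\tau(P_j)-x_m^2|\le\varepsilon$ for every $j$;*

(**ii**) *whenever the clusters of partitions $\pi_1,\dots,\pi_m$ all belong to one hierarchy,*

$$\sum_{j=1}^m a(\pi_j,P_j)\le x_m+\varepsilon .$$

The set $E$ will be a grid of dimension $m$, and the members of $P_j$ will be noisy copies of the partition into lines of direction $j$. The misplaced points are moved in whole lines of another direction. This makes all directions look alike in the matrix. The moved lines are merged into a few large random clusters, which add almost nothing to the agreement of any fixed partition.

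**Proof:** *The profiles.* Take a rational $x<x_m$ close to $x_m$, and put

$$\eta=1-x-(m-1)x^2,\qquad c=\frac{\eta}{(1-x)^2},\qquad L=\lfloor 1/c\rfloor .$$

Then $c$ is a positive rational, and $L\to\infty$ as $x\to x_m$. Let $R$ be a random variable with values in $\{L,L+1\}$ and $\mathbb E(1/R)=c$. Its probabilities are rational.

Let $E=\{1,\dots,N\}^m$. A *$j$-line* is a set of $N$ points that differ only in coordinate $j$. Let $\lambda_j$ be the partition into $j$-lines. Define a random partition $\sigma_j$ as follows.

1. Draw $R$ and, independently, a uniformly distributed direction $i\ne j$.
2. Treat the $i$-lines independently. Each is *kept* with probability $x$, and otherwise receives a uniformly distributed colour from $\{1,\dots,R\}$.
3. For each colour $l$, form the cluster $J_l$, the union of the $i$-lines of that colour.
4. For each $j$-line $\ell$, form the cluster $\ell^\circ$ of those points of $\ell$ that lie on kept $i$-lines.

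Empty clusters are dropped. All the probabilities are rational. Let $K$ be a common denominator for the laws of $\sigma_1,\dots,\sigma_m$, and let $P_j$ list each partition $\sigma$ exactly $K\Pr(\sigma_j=\sigma)$ times.

*The matrix.* Two distinct $i$-lines receive the same colour with probability $(1-x)^2c=\eta$. Consider two distinct points.

- If they are on no common line, they are together in $\sigma_j$ with probability $\eta$.
- If they are on a common $j$-line, they are on distinct $i$-lines. They are together with probability $x^2+\eta$.
- If they are on a common $i_0$-line with $i_0\ne j$, they are together with probability $1-x$ when $i=i_0$, and with probability $\eta$ otherwise. The total is
$$\eta+\frac{1-x-\eta}{m-1}=x^2+\eta .$$

So the entry is $x^2+\eta$ for points on a common line of any direction, and $\eta$ for the other pairs. The matrix does not depend on $j$.

*The agreement of a fixed partition.* We claim that every partition $\pi$ satisfies

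$$a(\pi,P_j)\le x\,a(\pi,\lambda_j)+\delta,\qquad \delta=\frac1L+\frac{1+\sqrt{L+1}}{\sqrt N}. \tag{5.1}$$

Condition on $i$ and $R$, and take an optimal matching between $\pi$ and $\sigma_j$. For a $j$-line $\ell$ put

$$\Delta_\ell=\Big(\sum_{B\in\pi}\big(|B\cap\ell^\circ|-x|B\cap\ell|\big)^2\Big)^{1/2}.$$

The points of $\ell$ are kept independently, so $\mathbb E\Delta_\ell\le\sqrt N$. The matched pairs $(B,\ell^\circ)$ define a matching between $\pi$ and $\lambda_j$. They therefore contribute at most $xn\,a(\pi,\lambda_j)+\sum_\ell\Delta_\ell$. There are $n/N$ lines, so the last sum has expectation at most $n/\sqrt N$.

For the coloured clusters put

$$\Delta=\Big(\sum_{B\in\pi}\sum_{l=1}^R\big(|B\cap J_l|-(1-x)|B|/R\big)^2\Big)^{1/2}.$$

The variance of $|B\cap J_l|$ is at most $R^{-1}\sum|B\cap\ell'|^2\le N|B|/R$, where the sum is over the $i$-lines $\ell'$. Since $n\ge N^2$, we get $\mathbb E\Delta\le\sqrt{Nn}\le n/\sqrt N$.

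There are at most $R$ matched pairs $(B,J_l)$, and their clusters $B$ are disjoint. By the Cauchy–Schwarz inequality they contribute at most $n/R+\sqrt R\,\Delta$. Adding the two contributions proves (5.1).

Matching each $\ell$ with $\ell^\circ$ gives $a(\lambda_j,P_j)\ge x$. Together with (5.1), this gives

$$x\le\alpha(P_j)\le x+\delta. \tag{5.2}$$

Now average (5.1) over the members $\pi$ of $P_j$, and use Proposition 3.1:

$$x^2\le\tau(P_j)\le x\,a(\lambda_j,P_j)+\delta\le x^2+2\delta. \tag{5.3}$$

*Partitions from one hierarchy.* Let $\pi_1,\dots,\pi_m$ be as in (ii). Let $S_j$ be a largest set on which $\pi_j$ and $\lambda_j$ coincide, and let $B_j(z)$ be the cluster of $z$ in $\pi_j$. For $i\ne j$ put

$$T_{ij}=\{z\in S_i\cap S_j:\ B_j(z)\subseteq B_i(z)\}.$$

Suppose $z,z'\in T_{ij}$ lie on one $j$-line. Both are in $S_j$, so $z'\in B_j(z)\subseteq B_i(z)$. Both are in $S_i$, so they also lie on one $i$-line. Hence $z=z'$, and $|T_{ij}|\le n/N$.

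The clusters $B_i(z)$ and $B_j(z)$ intersect, so they are nested. Thus $S_i\cap S_j=T_{ij}\cup T_{ji}$, and

$$n\sum_j a(\pi_j,\lambda_j)=\sum_j|S_j|\le n+\sum_{i<j}|S_i\cap S_j|\le n+\frac{m^2n}{N}.$$

By (5.1),

$$\sum_j a(\pi_j,P_j)\le x+\frac{m^2}N+m\delta. \tag{5.4}$$

Choose first $x$ close enough to $x_m$, and then $N$ large enough. The theorem follows from (5.2)–(5.4). $\square$

**Corollary 5.2.** *Every hierarchical rule has the following limitations when $n$ and $K$ are unrestricted.*

(**i**) *On one of the profiles of Theorem 5.1, its expected agreement is at most*
$$\frac{x_m^3}{1-x_m+x_m^2}+\varepsilon .$$

(**ii**) *Its ratio is at least $(5+\sqrt5)/4>1.809$.*

(**iii**) *Fix $\Lambda>1$ and $c_0>0$. If its expected agreement is at least $c_0\,\alpha(P)^\gamma$ for all profiles with $\tau(P)\le\Lambda\alpha(P)^2$, then $\gamma\ge3$.*

**Proof:** The hierarchy has the same law for all $m$ profiles, so we may use one draw of it for all of them. By Theorem 5.1(ii), the expected agreements sum to at most $x_m+\varepsilon$. One of them is at most $(x_m+\varepsilon)/m$. Since $mx_m^2=1-x_m+x_m^2$, this proves (i).

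For (ii), take $m=2$ and let $\varepsilon\to0$. The ratio is at least $(1-x_2/2)/(1-x_2)=(5+\sqrt5)/4$.

For (iii), the profiles satisfy $\tau\le\Lambda\alpha^2$ when $\varepsilon$ is small. Letting $\varepsilon\to0$ gives $c_0x_m^\gamma\le x_m^3/(1-x_m+x_m^2)$ for every $m$, and $x_m\to0$. $\square$

## 6. WHAT A MATRIX RULE CAN GUARANTEE

Throughout this section $E$, $K$ and $A$ are fixed, and all profiles have matrix $A$. A nonnegative matrix is *doubly substochastic* if all its row and column sums are at most 1. Such a matrix is a convex combination of indicator matrices of matchings [12].

Let $P$ be a profile and $\rho$ a partition. For each $k$ fix an optimal matching between $\rho$ and $\pi^k$. Let $Q^k(B)$ be the cluster matched with $B\in\rho$, or the empty set if there is none. Put

$$y_B=\frac1K\sum_{k=1}^K\mathbf 1_{Q^k(B)}\in[0,1]^E .$$

Primes denote the same objects for a second pair $(P',\rho')$.

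**Lemma 6.1.** *The vectors $y_B$ have the following properties.*

(**a**) *$\sum_B\langle y_B,\mathbf 1_B\rangle=n\,a(\rho,P)$.*

(**b**) *$\sum_B\langle y_B,\xi\rangle^2\le\langle\xi,A\xi\rangle$ for every $\xi\in\mathbb R^E$.*

(**c**) *If $w$ is doubly substochastic and indexed by $\rho\times\rho'$, then*

$$\sum_{B,B'}w_{BB'}\langle y_B,\mathbf 1_{B'}\rangle\le n\,a(\rho',P),\qquad \sum_{B,B'}w_{BB'}\langle y_B,y'_{B'}\rangle\le\frac nK\sum_k a(\pi'^k,P).$$

**Proof:** Part (a) follows from the choice of the matchings. Part (b) follows from (3.1) and the convexity of the square.

In (c) it is enough to consider a matching $w$. Composing it with $B\mapsto Q^k(B)$ gives a matching between $\pi^k$ and $\rho'$. Composing also with $B'\mapsto Q'^l(B')$ gives a matching between $\pi^k$ and $\pi'^l$. Bound each by the optimal matching and average over $k$ and $l$. $\square$

**Lemma 6.2.** *Let $(P,\rho)$ be a random pair and $(P',\rho')$ an independent copy. There is a matrix $U$, depending on the two pairs and indexed by $\rho\times\rho'$, whose rows and columns have Euclidean norm at most 1, such that*

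$$\mathbb E\sum_{B,B'}|B\cap B'|\,U_{BB'}\ge n\big(\mathbb E\,a(\rho,P)\big)^2 .$$

**Proof:** Let $Y$ have the columns $y_B$. By Lemma 6.1(b), $Y=A^{1/2}V$ with $V$ of operator norm at most 1. Indeed, one may take $V=(A^{1/2})^+Y$, using the pseudoinverse. Put $U=V^TV'$.

Let $B(z)$ be the cluster of $z$ in $\rho$, and let $v(z)$ be the corresponding column of $V$. Row $z$ of $A^{1/2}$ is a unit vector whose inner product with $v(z)$ is $y_{B(z)}(z)$. Hence

$$\mathbb E\,U_{B(z)B'(z)}=\|\mathbb E\,v(z)\|^2\ge\big(\mathbb E\,y_{B(z)}(z)\big)^2 .$$

Sum over $z$, and use convexity and Lemma 6.1(a). $\square$

This bounds the number of unrelated good partitions that one matrix can be consistent with.

**Proposition 6.3.** *Let $P_1,\dots,P_m$ have the same matrix. Suppose that partitions $\rho_1,\dots,\rho_m$ satisfy $a(\rho_j,P_j)\ge\alpha>0$ for all $j$, and $a(\rho_i,\rho_j)\le\varepsilon$ for $i\ne j$. Then $\alpha^2\le1/m+\sqrt\varepsilon$.*

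**Proof:** Choose $(P,\rho)$ uniformly among the $m$ pairs. The matrix $(U_{BB'}^2)$ is doubly substochastic, so

$$\sum|B\cap B'|\,U_{BB'}\le\Big(n\sum|B\cap B'|\,U_{BB'}^2\Big)^{1/2}\le n\sqrt{a(\rho,\rho')}.$$

Take expectations and apply Lemma 6.2. $\square$

In Section 5 we have $a(\lambda_i,\lambda_j)=1/N$ for $i\ne j$, and $mx_m^2\to1$. The construction therefore attains this bound asymptotically, including the constant.

We obtain matrix rules from the minimax theorem. Let $\mathcal P$ be a set of profiles with the given $E$, $K$ and $A$. It is finite. For a random profile $P$ with values in $\mathcal P$, write

$$\beta=\max_\pi\mathbb E\,a(\pi,P).$$

Suppose that a function $\varphi$ satisfies $\beta\ge\mathbb E\varphi(P)$ for every law of $P$. Then there is one distribution on partitions whose expected agreement is at least $\varphi(P)$ for every $P\in\mathcal P$. Choosing such a distribution for each $(E,K,A)$ defines a matrix rule.

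In the proofs of the next two theorems, $\rho$ is a fixed central partition of $P$, and $P'$ is an independent copy of $P$. We write $\alpha=\alpha(P)$ and $\alpha'=\alpha(P')$. If a partition $\pi'$ and a weight $\omega'\ge0$ depend only on $P'$, independence gives

$$\mathbb E\big[\omega'a(\pi',P)\big]\le\beta\,\mathbb E\omega'. \tag{6.1}$$

**Theorem 6.4.** *There is a randomised matrix rule with ratio at most $3+\sqrt2$.*

**Proof:** Put $\kappa=1+1/\sqrt2$ and $w_{BB'}=\max\{0,\,1-\kappa(1-U_{BB'})\}$. A row or column of $w$ with $r\ge1$ positive entries has sum at most

$$\kappa\sqrt r-(\kappa-1)r=1-\frac{(\sqrt r-1)(\sqrt r-\sqrt2)}{\sqrt2}\le1,$$

because $r$ is an integer. So $w$ is doubly substochastic. By Lemma 6.1(c),

$$n\,a(\rho',P)\ge\sum_z y_{B(z)}(z)\,w_{B(z)B'(z)}\ge\sum_z\Big[y_{B(z)}(z)-\kappa\big(1-U_{B(z)B'(z)}\big)\Big].$$

Take expectations and write $\bar\alpha=\mathbb E\alpha$. By (6.1) and Lemma 6.2,

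$$\beta\ge\bar\alpha-\kappa(1-\bar\alpha^2)\ge1-(1+2\kappa)(1-\bar\alpha).$$

Now apply the minimax theorem with $\varphi(P)=1-(3+\sqrt2)(1-\alpha(P))$. $\square$

A ratio says little when $\alpha$ is small. To treat that case we must handle clusters of very different sizes together. The next inequality does this with no loss depending on the range of sizes. For matrices we write $\langle M,M'\rangle=\operatorname{tr}(M^TM')$.

**Lemma 6.5.** *Let $g$ be continuously differentiable on $[0,\infty)$, with $g(0)=0$ and $\|g'\|_2^2=\int_0^\infty g'(s)^2\,ds<\infty$. For finitely many real $n\times n$ matrices $M_e$ and numbers $t_e>0$,*

$$\Big(\sum_e\langle g(A/t_e),M_e\rangle\Big)^2\le n\,\|g'\|_2^2\sum_{e,e'}\frac{\langle M_e,M_{e'}\rangle}{\max(t_e,t_{e'})}.$$

**Proof:** We have $g(A/t)=\int_0^{1/t}A\,g'(sA)\,ds$. So the sum on the left equals $\int_0^\infty\langle A\,g'(sA),M(s)\rangle\,ds$, where $M(s)$ is the sum of the $M_e$ with $s<1/t_e$.

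Summing over the eigenvalues $\mu$ of $A$ gives

$$\int_0^\infty\|A\,g'(sA)\|^2ds=\sum_\mu\mu\,\|g'\|_2^2=n\,\|g'\|_2^2 .$$

Also, $\int_0^\infty\|M(s)\|^2ds$ is the double sum on the right. The result follows from the Cauchy–Schwarz inequality. $\square$

**Theorem 6.6.**

(**i**) *For every $\Lambda\ge1$ there is a randomised matrix rule whose expected agreement is at least $\alpha(P)^3/(86\Lambda)$ on every profile with $\tau(P)\le\Lambda\alpha(P)^2$.*

(**ii**) *There is a randomised matrix rule whose expected agreement is at least $\alpha(P)^{7/2}/40$ on every profile.*

**Proof:** For (i), let $\mathcal P$ consist of the profiles with $\tau\le\Lambda\alpha^2$, and put $d=2$. For (ii), let $\mathcal P$ consist of all profiles with matrix $A$, and put $d=3/2$ and $\Lambda=1$. In both cases we need a lower bound for $\beta/T$, where $T=\mathbb E\,\alpha^{5-d}$.

*Trimming the clusters.* For $B\in\rho$ put

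$$B^\circ=\{z\in B:\ y_B(z)\ge\alpha/2\},\qquad u_B=\mathbf 1_{B^\circ},\qquad t_B=\Lambda\alpha^d|B^\circ| .$$

The sums below omit the clusters with $B^\circ=\emptyset$. Trimming removes at most $n\alpha/2$ from the sum in Lemma 6.1(a), so

$$\frac{nT}2\le\mathbb E\Big[\alpha^{4-d}\sum_B\langle y_B,u_B\rangle\Big]. \tag{6.2}$$

Let $f(s)=s/(1+s)$ and $h(s)=s/(1+s)^2$. Then $f^2+h=f$, $\|f'\|_2^2=1/3$ and $\|h'\|_2^2=2/15$. Write

$$u_B=f(A/t_B)u_B+(I+A/t_B)^{-1}u_B,$$

and apply Lemma 6.1(b) to the second term. This gives

$$\langle y_B,u_B\rangle\le\langle y_B,f(A/t_B)u_B\rangle+\sqrt{t_B\,\langle u_B,h(A/t_B)u_B\rangle}. \tag{6.3}$$

*An estimate used in both parts.* The matrix

$$w_{BB'}=\frac{|B^\circ\cap B'^\circ|}{\max(|B^\circ|,|B'^\circ|)}$$

is doubly substochastic. On the event $\alpha\le\alpha'$,

$$\frac{|B^\circ\cap B'^\circ|}{\max(t_B,t'_{B'})}\le\frac{w_{BB'}}{\Lambda\alpha^d}. \tag{6.4}$$

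For $g=f$ or $g=h$ put

$$H_g=\mathbb E\Big[\alpha^3\sum_B\langle u_B,g(A/t_B)u_B\rangle\Big].$$

Apply Lemma 6.5 with $e=(P,B)$ and $M_e=\Pr(P)\,\alpha^3u_Bu_B^T$:

$$H_g^2\le n\|g'\|_2^2\ \mathbb E\Big[(\alpha\alpha')^3\sum_{B,B'}\frac{|B^\circ\cap B'^\circ|^2}{\max(t_B,t'_{B'})}\Big].$$

The expression in brackets is nonnegative and symmetric in $P$ and $P'$. Its expectation is therefore at most twice the contribution of the event $\alpha\le\alpha'$.

By the definition of $B^\circ$, we have $|B^\circ\cap B'^\circ|\le(2/\alpha)\langle y_B,\mathbf 1_{B'}\rangle$. On the event $\alpha\le\alpha'$, (6.4) and Lemma 6.1(c) then bound the bracket by

$$\frac2\Lambda\,\alpha^{2-d}\alpha'^3\,n\,a(\rho',P)\le\frac2\Lambda\,\alpha'^{\,5-d}\,n\,a(\rho',P).$$

By (6.1),

$$H_g^2\le\frac4\Lambda\,\|g'\|_2^2\,n^2\beta T. \tag{6.5}$$

*Part (i).* From (6.3), the Cauchy–Schwarz inequality and $f^2+h=f$,

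$$\langle y_B,u_B\rangle\le\sqrt{\|y_B\|^2+t_B}\ \sqrt{\langle u_B,f(A/t_B)u_B\rangle}.$$

Lemma 6.1(c), with equal pairs and the identity matrix, gives $\sum_B\|y_B\|^2\le n\tau(P)\le\Lambda\alpha^2n$. Also $\sum_Bt_B\le\Lambda\alpha^2n$. Apply the Cauchy–Schwarz inequality in (6.2), splitting $\alpha^2=\alpha^{1/2}\alpha^{3/2}$, and then use (6.5):

$$\frac{n^2T^2}4\le2\Lambda nT\cdot H_f\le2\Lambda n^2T\sqrt{\frac{4\beta T}{3\Lambda}} .$$

Hence $\beta\ge3T/(256\Lambda)\ge T/(86\Lambda)$.

*Part (ii).* Insert (6.3) in (6.2), and call the two resulting terms $X_1$ and $X_2$.

For $X_1$, apply Lemma 6.5 with $M_e=\Pr(P)\,\alpha^{5/2}y_Bu_B^T$:

$$X_1^2\le\frac n3\ \mathbb E\Big[(\alpha\alpha')^{5/2}\sum_{B,B'}\frac{\langle y_B,y'_{B'}\rangle\,|B^\circ\cap B'^\circ|}{\max(t_B,t'_{B'})}\Big].$$

The bracket is again nonnegative and symmetric. On the event $\alpha\le\alpha'$, (6.4) and Lemma 6.1(c) bound it by $\alpha'^{\,7/2}(n/K)\sum_k a(\pi'^k,P)$. By (6.1), $X_1^2\le\frac23n^2\beta T$.

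For $X_2$, split $\alpha^{5/2}=\alpha\cdot\alpha^{3/2}$. The Cauchy–Schwarz inequality and (6.5) give

$$X_2^2\le\mathbb E\Big[\alpha^2\sum_Bt_B\Big]H_h\le n^2T\sqrt{\frac{8\beta T}{15}} .$$

With $r=\beta/T$, inequality (6.2) now implies

$$\frac12\le\Big(\frac{2r}3\Big)^{1/2}+\Big(\frac{8r}{15}\Big)^{1/4}.$$

The right side increases with $r$, and at $r=1/40$ it equals $60^{-1/2}+75^{-1/4}<0.47$. Hence $\beta\ge T/40$.

In both cases the minimax theorem gives the required rule. $\square$

## 7. CONCLUSIONS AND FUTURE WORK

The strong pattern heuristic can be worse than the central partition by a factor approaching $K$. A better use of the same matrix removes the dependence on $K$, but some loss remains. For both matrix rules and hierarchical rules, the best ratio over all profiles lies between $(5+\sqrt5)/4$ and $3+\sqrt2$.

In terms of agreement, a random input guarantees $\alpha^2$, and no hierarchical rule guarantees more than order $\alpha^3$. On profiles with $\tau\le\Lambda\alpha^2$, for fixed $\Lambda>1$, Corollary 5.2 and Theorem 6.6 show that the best exponent is exactly 3. Over all profiles we have not determined it: it lies between 3 and $7/2$.

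Three further questions remain. One is the exact value of the best ratio. Another is the size of the loss for a fixed small $K$, since Theorem 5.1 uses many inputs. The last is whether the guarantees of Section 6 can be attained in polynomial time from the matrix.
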